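# Tilt Stability of Efficient Points Is Undecidable for Three Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** A local minimizer is tilt-stable if it moves as a Lipschitz function of a linear perturbation of the objective, and second-order tests characterize this property. For several objectives, Sadeghi and Mirdehghan replaced the Lipschitz function by a comparison of two perturbed problems at a time. We ask when an efficient point lies on an actual Lipschitz branch of strictly efficient points, and we prove that no algorithm decides this. The result holds for unconstrained problems with three objectives and nine variables, where the objectives are convex, piecewise linear-quadratic and $C^{1,1}$, with rational data. It holds even when the point is known to be stable in the two-point sense. The existence of a continuous branch is also undecidable, and the Lipschitz constants have no computable bound. In contrast, continuous branches are decidable for two continuous semialgebraic objectives. We also give exact second-order tests for unconstrained convex $C^2$ problems and for arbitrary quadratic forms at the origin.

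## 1 Introduction

How a solution reacts to small errors in the objective is among the first questions asked about an optimization problem. For one objective, a standard answer is the tilt stability of Poliquin and Rockafellar [1]. It requires that, after a small linear term is added, the local minimizer be unique and depend on that term in a Lipschitz way. Much of the value of this notion comes from its exact characterizations by Hessians, generalized Hessians and quadratic growth [1–4].

With several objectives, a perturbed problem usually has a continuum of efficient points. Their behavior has been studied through condition numbers [5] and through derivatives of the set-valued solution map [6]. Sadeghi and Mirdehghan [7] extended tilt stability by requiring that any two perturbed problems have strictly efficient points close to each other. They obtained sufficient conditions from weighted sums and robustness, characterized their property in special cases, and proposed nonlinear scalarization as a next step. In their definition, the chosen points may depend on the pair of perturbations. A decision maker, however, needs one rule that assigns a solution to every perturbation. This leaves two questions. Does two-point stability yield a Lipschitz rule? Which test recognizes the points that have one?

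The existence of such a rule is a selection problem. For maps with compact convex values of bounded dimension, Fefferman and Shvartsman [8] showed that Lipschitz selections can be detected on subsets of bounded size. Efficient sets, though, need not be convex even for convex objectives. In topology, Čadek et al. [9] reduced Hilbert's tenth problem to the extension of continuous maps, and Franek and Krčál [10] transferred this to the robust solvability of equations. We borrow that strategy. We also use the encoding of arithmetic in words due to Büchi and Senger [11], which Ciobanu and Garreta [12] adapted to free groups. Our contribution is to produce such obstructions in the solution map of one convex problem with three objectives, perturbed by all small linear terms.

*Organization of the article.* Section 2 collects the background. In Section 3, we show that the answer to the first question is no and that no algorithmic test exists, already for three convex piecewise linear-quadratic $C^{1,1}$ objectives on $\mathbb R^9$ (Theorem 3.1 and its corollaries). We then mark the limits of this result. Continuous rules are decidable for two continuous semialgebraic objectives (Theorem 3.2). For unconstrained convex $C^2$ problems, both notions of stability are equivalent to one second-order condition (Theorem 3.3). For quadratic forms at the origin, a continuous rule forces some weighted sum to be positive definite (Theorem 3.4). Section 4 states what remains open.

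## 2 Preliminaries

Vectors carry the Euclidean norm, and $y\leqq z$ means $y_i\le z_i$ for all $i$. We write $t_+=\max\{t,0\}$ and let $\Delta$ be the unit simplex of $\mathbb R^p$. The rows of a $p\times n$ matrix $A$ are $A_1,\dots,A_p$, and $\|A\|=\max_i\|A_i\|$.

### 2.1 Some Tools of Variational Analysis

A function on $\mathbb R^n$ is *piecewise linear-quadratic* (PLQ) if finitely many polyhedra cover $\mathbb R^n$ and the function is a polynomial of degree at most two on each. It has *rational data* if these polyhedra and polynomials have rational coefficients. Their list is the input to an algorithm.

We use two facts about conjugates [13, Propositions 11.3 and 12.60]. If $g$ is proper, closed and convex, then $\partial g^*(\theta)$ is the set of minimizers of $g-\langle\theta,\cdot\rangle$. If $h-\frac12\|\cdot\|^2$ is finite and convex, then $h^*$ is finite and has a 1-Lipschitz gradient.

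We also use McShane's theorem: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. The next statement is Michael's insertion theorem [14].

**Proposition 2.1** *Let $l\le u$ be real functions on a metric space, with $l$ upper semicontinuous and $u$ lower semicontinuous. There is a continuous $r$ with $l\le r\le u$ such that both inequalities are strict wherever $l<u$.*

### 2.2 Some Notions of Multiobjective Optimization

Let $F=(f_1,\dots,f_p):X\to\mathbb R^p$ and $\bar x\in X$. Unless stated otherwise, $X=\mathbb R^n$. Put $F_A(x)=F(x)-Ax$, and let $M_\delta(A)$ denote the problem
$$\min F_A(x)\quad\text{s.t.}\quad x\in X,\ \|x-\bar x\|\le\delta .$$
A feasible $x$ is *strictly efficient* if no feasible $y\ne x$ has $F_A(y)\leqq F_A(x)$. It is *weakly efficient* if no feasible point is strictly better in every objective.

The following facts are standard; see [15]. A unique minimizer of $\langle\lambda,F_A\rangle$, where $\lambda\in\Delta$, is strictly efficient. If $X=\mathbb R^n$ and the $f_i$ are convex and differentiable, then every weakly efficient $x$ with $\|x-\bar x\|<\delta$ satisfies
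$$\sum_i\lambda_i\big(\nabla f_i(x)-A_i\big)=0\quad\text{for some }\lambda\in\Delta. \tag{1}$$

**Definition 2.1** [7] The point $\bar x$ is a *stable locally efficient point* if there are $\delta,\epsilon,\gamma>0$ with the following properties.

a) The point $\bar x$ is strictly efficient for $M_\delta(0)$. If $\|A\|<\epsilon$, then $M_\delta(A)$ has a strictly efficient solution $x$ with $\|x-\bar x\|\le\gamma\|A\|$.

b) If $\|A\|,\|A'\|<\epsilon$, then $M_\delta(A)$ and $M_\delta(A')$ have strictly efficient solutions $x$ and $x'$ with $\|x-x'\|\le\gamma\|A-A'\|$.

The definition in [7] has a third condition on objective values. It is automatic for locally Lipschitz $F$ [7, Proposition 3.3], which is the only case in which we use Definition 2.1.

### 2.3 Some Basics of Decidability

A *Diophantine system* $\mathcal D$ is a finite list of equations of the forms
$$t_i=1,\qquad t_i+t_j=t_k,\qquad t_it_j=t_k$$
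in integer unknowns. Every polynomial equation over $\mathbb Z$ reduces to such a system by naming intermediate results. Hence, by Matiyasevich's theorem [16], no algorithm decides whether $\mathcal D$ is solvable.

By Tarski's theorem, the truth of a first-order sentence about the ordered field $\mathbb R$, with rational coefficients, is decidable. One can also compute a cylindrical decomposition adapted to finitely many semialgebraic sets [17]. Semialgebraic data are always given with rational coefficients. For such data, Definition 2.1 is a first-order sentence, so it is decidable.

## 3 Tilt Stability of Efficient Points and Its Undecidability

We begin with the property to be studied.

**Definition 3.1** A *branch* at $\bar x$ is a continuous map $A\mapsto x(A)$, defined for $\|A\|<\epsilon$, such that $x(0)=\bar x$ and $x(A)$ is strictly efficient for $M_\delta(A)$, for some fixed $\delta,\epsilon>0$. A *weak branch* is defined in the same way with weak efficiency. The point $\bar x$ is *tilt-stable* if it has a Lipschitz branch.

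For $p=1$, strict efficiency means unique minimality, so this is the definition in [1]. For every $p$, tilt stability implies Definition 2.1.

Our first aim is a smooth convex function whose minimizers jump on a prescribed set of tilts. An *obstacle* is a set
$$O=\bigcup_{j=1}^J\{\zeta\in\mathbb R^{n-1}:\psi_j(\zeta)>0\},$$
where each $\psi_j$ is the minimum of finitely many rational linear forms. Thus $O$ is an open cone and $0\notin O$. We write $\theta=(\zeta,b)\in\mathbb R^{n-1}\times\mathbb R$ and put $\Omega=\{(\zeta,b):\zeta\notin O\}$.

**Lemma 3.1** *From an obstacle $O$ one can compute a convex PLQ function $g$ on $\mathbb R^n$, with rational data and 1-Lipschitz gradient, that has the following property. There are Lipschitz maps $G^\pm:\mathbb R^n\to\mathbb R^n$, vanishing at $0$, such that $S(\theta):=\operatorname{argmin}\,(g-\langle\theta,\cdot\rangle)$ satisfies*
$$S(\theta)=\begin{cases}\{G^+(\theta)\},&b>0,\\ [G^-(\theta),G^+(\theta)],&b=0,\\ \{G^-(\theta)\},&b<0,\end{cases} \tag{2}$$
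$$G^+(\zeta,0)=G^-(\zeta,0)\iff\zeta\notin O. \tag{3}$$
*Moreover, $S$ is single-valued and Lipschitz on $\Omega$.*

*Proof* Define
$$h_j(\zeta,b)=\max\big\{\langle\zeta,z\rangle+bw-\tfrac12\|z\|^2:\ 0\le w\le\psi_j(z)\big\}, \tag{4}$$
$$h=\tfrac12\|\cdot\|^2+\sum_jh_j,\qquad g=h^* .$$
The feasible set of (4) is a convex polyhedral cone. Maximizing first over $w$ leaves the strongly concave function
$$\langle\zeta,z\rangle+b_+\psi_j(z)-\tfrac12\|z\|^2\quad\text{on }\{\psi_j\ge0\}.$$
Let $z_j(\theta)$ be its unique maximizer. For $z=z_j(\theta)$ and $z'=z_j(\theta')$, strong concavity gives
$$\|z-z'\|^2\le\langle\zeta-\zeta',z-z'\rangle+(b_+-b'_+)\big(\psi_j(z)-\psi_j(z')\big).$$
Hence $z_j$ is Lipschitz. The optimal $w$ equals $\psi_j(z_j(\theta))$ if $b>0$ and equals $0$ if $b<0$. If $b=0$, every value between these two is optimal.

By Section 2.1, $g$ has a 1-Lipschitz gradient, $\partial h_j(\theta)$ is the set of maximizers in (4), and
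$$S(\theta)=\partial h(\theta)=\theta+\sum_j\partial h_j(\theta).$$
So (2) holds with
$$G^-(\theta)=\theta+\sum_j\big(z_j(\theta),0\big),\qquad G^+(\theta)=\theta+\sum_j\big(z_j(\theta),\psi_j(z_j(\theta))\big).$$
The point $z_j(\zeta,0)$ is the projection of $\zeta$ onto $\{\psi_j\ge0\}$, so $\psi_j(z_j(\zeta,0))=\psi_j(\zeta)_+$. This proves (3).

Let $L$ be a Lipschitz constant of both $G^\pm$. If $\theta,\theta'\in\Omega$ and $b>0>b'$, then (3) gives
$$\|G^+(\theta)-G^-(\theta')\|\le\|G^+(\theta)-G^+(\zeta,0)\|+\|G^-(\zeta,0)-G^-(\theta')\|\le2L\|\theta-\theta'\|.$$
If $bb'\ge0$, one of $G^\pm$ represents $S$ at both points. Thus $S$ is Lipschitz on $\Omega$.

It remains to compute $g$. For each active set, the optimality conditions of (4) define a rational polyhedral cone. By Fourier–Motzkin elimination, the graph of $\nabla g=(\partial h)^{-1}$ is a computable finite union of such cones. Since $\nabla g$ is single-valued, each of them is the graph of a rational linear map over a rational polyhedral cone. Finally, $g$ is positively homogeneous of degree two, so $g(x)=\frac12\langle x,\nabla g(x)\rangle$. $\square$

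Now let $p\ge3$ and $n\ge4$, and split $\zeta=(\xi,a)\in\mathbb R^2\times\mathbb R^{n-3}$. Let $e_1,e_2,e_3\in\mathbb R^n$ have $\xi$-components $(1,0)$, $(0,1)$, $(-1,-1)$ and all other components zero. Put $e_i=e_3$ for $i>3$, and consider
$$f_i(x)=g(x)-\langle e_i,x\rangle,\quad i=1,\dots,p,\qquad\bar x=0. \tag{5}$$
A weighted sum of the perturbed objectives is $g-\langle\theta,\cdot\rangle$, where $\theta=\sum_i\lambda_i(e_i+A_i)$. The weights therefore let us steer $\xi$, and a branch must steer it around $O$.

We say that $\Phi:U\to\mathbb R^2$, where $U\subseteq\mathbb R^{n-3}$, *avoids* $O$ if $(\Phi(a),a)\notin O$ for all $a\in U$.

**Proposition 3.1** *Problem (5) has the following properties.*

*a) If a Lipschitz map $\Phi$ with $\Phi(0)=0$ avoids $O$ on $\mathbb R^{n-3}$, then $0$ is tilt-stable.*

*b) If there is a weak branch at $0$, then a continuous map $\Phi$ avoids $O$ on a neighborhood of $0$. If the weak branch has Lipschitz constant $\gamma$, so does $\Phi$.*

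*c) If every $a\ne0$ has a neighborhood on which some linear map avoids $O$, then $0$ is a stable locally efficient point.*

*Proof* For small $A$, the triangle $\Theta_A=\operatorname{conv}\{e_i+A_i:i\le3\}$ lies in a plane
$$\{(\xi,\ a_A+L_A\xi,\ b_A+\langle c_A,\xi\rangle):\xi\in\mathbb R^2\},$$
and it contains all points of this plane with $\|\xi\|\le1/4$. The coefficients $a_A,L_A,b_A,c_A$ are smooth functions of $A$ that vanish at $A=0$. If $\theta\in\Theta_A\cap\Omega$, then $S(\theta)$ is the unique minimizer of a weighted sum of $F_A$. It is therefore strictly efficient on all of $\mathbb R^n$.

Let $\Phi$ be any map with Lipschitz constant $\kappa$ and $\Phi(0)=0$. When $\kappa\|L_A\|\le1/2$ in the operator norm, the equation $a=a_A+L_A\Phi(a)$ has a unique solution $a_\Phi(A)$. It satisfies
$$\|a_\Phi(A)\|\le2\|a_A\|,\qquad\|a_\Phi(A)-a_A\|\le2\kappa\|L_A\|\,\|a_A\|, \tag{6}$$
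$$\|a_\Phi(A)-a_\Phi(A')\|\le2\|a_A-a_{A'}\|+2\|L_A-L_{A'}\|\,\|\Phi(a_\Phi(A'))\|.$$
With $a=a_\Phi(A)$, put
$$\theta_\Phi(A)=\big(\Phi(a),\ a,\ b_A+\langle c_A,\Phi(a)\rangle\big).$$
Near $A=0$, this map is Lipschitz and $\theta_\Phi(A)\in\Theta_A$. For some constant $C$,
$$\|\theta_\Phi(A)-(0,0,b_A)\|\le C\|a_A\|. \tag{7}$$

a) Here $\theta_\Phi(A)\in\Omega$, so $A\mapsto S(\theta_\Phi(A))$ is a Lipschitz branch.

b) Let $x(a,b)$ be the value of the weak branch at the matrix whose rows all equal $(0,a,b)$. For small $(a,b)$, it is interior to the ball, and (1) gives
$$\nabla g(x(a,b))=(\xi(a,b),a,b)=:\theta(a,b)$$
for a continuous map $\xi$. By (2), $x(a,b)=G^\pm(\theta(a,b))$ when $\pm b>0$. Letting $b\to0$ from both sides and using (3), we find that $\Phi(a)=\xi(a,0)$ avoids $O$. The claim about $\gamma$ follows because $\nabla g$ is 1-Lipschitz.

c) By compactness of the unit sphere and homogeneity, there are a finite family of linear maps and $r\in(0,1)$ such that, for every $a$, some member avoids $O$ on the closed ball of radius $3r\|a\|$ about $a$. By (6), for small $A$, every member $\Phi$ satisfies
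$$\|a_\Phi(A)-a_A\|\le r\|a_A\|.$$
Let $\Phi_A$ be a member suited to $a_A$, and put $\theta(A)=\theta_{\Phi_A}(A)$. Then $\theta(A)\in\Theta_A\cap\Omega$ and $\|\theta(A)\|\le C'\|A\|$. This gives Definition 2.1 a).

Take two small matrices $A,A'$. Suppose first that $\|a_{A'}-a_A\|\le r\|a_A\|$. Then
$$\|a_{\Phi_A}(A')-a_A\|\le\big(r(1+r)+r\big)\|a_A\|\le3r\|a_A\|.$$
So the Lipschitz map $\theta_{\Phi_A}$ takes values in $\Omega$ at both $A$ and $A'$.

Otherwise, $\|a_A\|+\|a_{A'}\|\le(1+2/r)\|a_A-a_{A'}\|$, and (7) yields
$$\|\theta(A)-\theta(A')\|\le C''\|A-A'\|.$$
The constants are uniform because the family is finite. In both cases, applying $S$ gives Definition 2.1 b). $\square$

Next we encode a Diophantine system in an obstacle. Let $\mathbb F$ be the free group on $\alpha,\beta$, and let $|R|_\alpha$ and $|R|_\beta$ be the exponent sums of $R\in\mathbb F$. The following lemma is a version of the encoding in [11, 12].

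**Lemma 3.2** *From $\mathcal D$ one can compute finitely many conditions of the forms*
$$R=1,\qquad|R|_\alpha=0,\qquad|R|_\beta=0, \tag{8}$$
*where each $R$ is a word in $\alpha$, $\beta$, unknowns $T_i$ and auxiliary unknowns. These conditions are solvable in $\mathbb F$ if $\mathcal D$ is solvable. Conversely, for each of their solutions, $t_i=|T_i|_\alpha$ solves $\mathcal D$.*

*Proof* Impose $[T_i,\alpha\beta]=1$ for every $i$. Replace $t_i=1$ by $|T_i\alpha^{-1}|_\alpha=0$, and replace $t_i+t_j=t_k$ by $|T_iT_jT_k^{-1}|_\alpha=0$. For each equation $t_it_j=t_k$, take new unknowns $U,V$ and impose
$$[U,V]=1,\qquad|UT_i^{-1}|_\alpha=|U\beta^{-1}|_\beta=|VT_k^{-1}|_\alpha=|VT_j^{-1}|_\beta=0.$$
A solution of $\mathcal D$ gives the solution $T_i=(\alpha\beta)^{t_i}$, $U=\alpha^{t_i}\beta$, $V=U^{t_j}$.

Conversely, commuting elements of $\mathbb F$ are powers of one element, so their vectors of exponent sums are linearly dependent. Hence $T_i$ has vector $(t_i,t_i)$. The vectors of $U$ and $V$ are then $(t_i,1)$ and $(t_k,t_j)$, and their dependence says that $t_it_j=t_k$. $\square$

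Conditions (8) can be expressed by maps into the plane.

**Lemma 3.3** *From $\mathcal D$ one can compute a finite two-dimensional simplicial complex $K\subset\mathbb R^5$ with rational vertices, a family $\mathcal S$ of closed simplices covering $K$, sets $Y_\sigma\subset\mathbb R^2$ for $\sigma\in\mathcal S$, and an integer $\ell$. Each $Y_\sigma$ is a finite union of closed rational segments and squares. Call $\varphi:K\to\mathbb R^2$ admissible if $\varphi(\sigma)\subseteq Y_\sigma$ for all $\sigma\in\mathcal S$. Then:*

*a) If $\mathcal D$ is solvable, there is a Lipschitz admissible map.*

*b) If there is a continuous admissible map, then $\mathcal D$ is solvable. If the map has Lipschitz constant $\gamma$, there is a solution with all $|t_i|\le\ell\gamma$.*

*c) For each vertex $v$, some point $q_v$ lies in all $Y_\sigma$ with $v\in\sigma$.*

*Proof* Let $Q_\alpha=[0,1]^2$, $Q_\beta=[-1,0]^2$ and $W=\partial Q_\alpha\cup\partial Q_\beta$. Identify $\pi_1(W,0)$ with $\mathbb F$ through the two counterclockwise boundary loops. The three conditions in (8) say that the loop $R$ is null-homotopic in
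$$W,\qquad W\cup Q_\beta,\qquad W\cup Q_\alpha, \tag{9}$$
respectively.

Form a wedge of circles, with one circle for each unknown and one for each of $\alpha,\beta$. For every condition, attach a disc along its word $R$. Triangulate so that each circle has four edges, by placing an inner ring of new vertices in each disc and coning it off. Put the vertices at distinct integer points of the curve $(t,t^2,\dots,t^5)$. Any six of them are affinely independent, so this embeds the complex in $\mathbb R^5$.

Let $\mathcal S$ consist of all triangles and the edges of the circles, and assign the sets $Y_\sigma$ as follows.

- A triangle receives the set in (9) that corresponds to the condition of its disc.
- An edge on the circle of an unknown receives $W$.
- The four edges of the circle of $\alpha$ receive the four sides of $Q_\alpha$, in order, starting from $0$. The circle of $\beta$ is treated in the same way.

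Let $\ell$ bound the lengths of the circles.

a) Take a solution of (8). Map the circles of $\alpha,\beta$ onto the two boundary loops, affinely on each edge. Map the other circles to piecewise linear loops in $W$ representing the solution. The boundary of each disc is then null-homotopic in its assigned set. By relative simplicial approximation [18], the null-homotopies can be taken piecewise linear. The resulting map is piecewise linear on a compact polyhedron, hence Lipschitz.

b) An admissible map sends the vertices on the circles of $\alpha,\beta$ to the corresponding corners, and the base vertex to $0$. These two circles therefore represent $\alpha$ and $\beta$. The other circles define elements of $\mathbb F$, and the discs show that (8) holds. By Lemma 3.2, we obtain a solution of $\mathcal D$.

The image of the circle of $T_i$ winds $t_i$ times around the center of $Q_\alpha$, at distance at least $1/2$. Its length is thus at least $\pi|t_i|$. In the Lipschitz case, this length is at most $\ell\gamma$.

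c) Take the corresponding corner if $v$ is on the circle of $\alpha$ or $\beta$, and take $0$ otherwise. $\square$

We now thicken these constraints into an obstacle. The thickness must be fixed without knowing a solution of $\mathcal D$.

**Lemma 3.4** *Let $n\ge9$. From the data of Lemma 3.3 one can compute an obstacle $O\subset\mathbb R^2\times\mathbb R^{n-3}$ with the following properties.*

*a) A Lipschitz admissible map yields a Lipschitz map $\Phi$, with $\Phi(0)=0$, that avoids $O$ on $\mathbb R^{n-3}$.*

*b) A continuous map that avoids $O$ near $0$ yields a continuous admissible map, and any Lipschitz constant is preserved.*

*c) Every $a\ne0$ has a neighborhood on which some linear map avoids $O$.*

*Proof* Regard $K$ as a subset of $\mathbb R^{n-4}$. The barycentric coordinate functions $\mu_v$ are Lipschitz on $K$. Find a common Lipschitz constant $L$ for the maximum norm by testing $L=1,2,\dots$ with Tarski's algorithm. Extend each $\mu_v$ to $\mathbb R^{n-4}$ with this constant. Put
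$$\eta=\frac1{10L},\qquad N_\sigma=\sigma+(-\eta,\eta)^{n-4},\qquad N=\bigcup_{\sigma\in\mathcal S}N_\sigma .$$
Since a simplex of $K$ has at most three vertices,
$$\mu_v<\tfrac1{10}\ \text{ on }N_\sigma\ \text{ if }v\notin\sigma,\qquad\max_v\mu_v\ge\tfrac13-\tfrac1{10}>\tfrac15\ \text{ on }\operatorname{cl}N. \tag{10}$$
Let $\nu_v=(\mu_v-\frac1{10})_+$. By (10), the map $\rho=\sum_v\nu_vv\big/\sum_v\nu_v$ is Lipschitz on $N$, and $\rho(N_\sigma)\subseteq\sigma$.

Write $a=(\tau,y)\in\mathbb R\times\mathbb R^{n-4}$, and define
$$O=\bigcup_{\sigma\in\mathcal S}\big\{(\xi,\tau,y):\ \tau>0,\ y/\tau\in N_\sigma,\ \xi/\tau\notin Y_\sigma\big\}.$$
Each $N_\sigma$ is an open rational polyhedron, and each $\mathbb R^2\setminus Y_\sigma$ is a finite union of such polyhedra. Hence $O$ is a computable obstacle.

a) Let $\varphi$ be Lipschitz and admissible. By McShane's theorem and a cutoff, extend $\varphi\circ\rho$ from $N$ to a compactly supported Lipschitz map $\tilde\varphi$. Put
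$$\Phi(\tau,y)=\tau\tilde\varphi(y/\tau)\quad(\tau>0),\qquad\Phi(\tau,y)=0\quad(\tau\le0).$$
On $\{\tau>0\}$, this map is locally Lipschitz with essentially bounded derivative. Also $\|\Phi(\tau,y)\|\le\tau_+\sup\|\tilde\varphi\|$. So $\Phi$ is Lipschitz everywhere. It avoids $O$ because $\tilde\varphi(N_\sigma)\subseteq Y_\sigma$.

b) For a small fixed $\tau>0$, take $\varphi(y)=\Phi(\tau,\tau y)/\tau$ on $K$.

c) Outside the closed cone generated by $\{1\}\times\operatorname{cl}N$, the zero map avoids $O$. A nonzero point of this cone has the form $\tau_0(1,y_0)$ with $\tau_0>0$ and $y_0\in\operatorname{cl}N$. Choose $v$ with $\mu_v(y_0)>1/5$. By (10), every $N_\sigma$ that meets a small neighborhood of $y_0$ has $v\in\sigma$. Thus $\Phi(\tau,y)=\tau q_v$ avoids $O$ near the given point. $\square$

We can now prove the main result.

**Theorem 3.1** *Fix $p\ge3$ and $n\ge9$. An algorithm turns each Diophantine system $\mathcal D$ into an integer $\ell$ and convex PLQ functions $f_1,\dots,f_p$ on $\mathbb R^n$, with rational data and 1-Lipschitz gradients, such that the following hold at $\bar x=0$.*

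*a) The origin is a stable locally efficient point.*

*b) If $\mathcal D$ is solvable, the origin is tilt-stable.*

*c) If $\mathcal D$ is not solvable, there is no weak branch at the origin.*

*d) A branch with Lipschitz constant $\gamma$ exists only if $\mathcal D$ has a solution with all $|t_i|\le\ell\gamma$.*

*Consequently, tilt stability, the existence of a branch, and the existence of a weak branch are each undecidable for these problems.*

*Proof* Take the obstacle of Lemma 3.4, the function $g$ of Lemma 3.1, and the objectives (5).

Part a) follows from Lemma 3.4 c) and Proposition 3.1 c). Part b) follows from Lemma 3.3 a), Lemma 3.4 a) and Proposition 3.1 a). Parts c) and d) follow from Proposition 3.1 b), Lemma 3.4 b) and Lemma 3.3 b).

By b) and c), each of the three properties holds exactly when $\mathcal D$ is solvable. Matiyasevich's theorem finishes the proof. $\square$

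*Example 3.1* Let $\mathcal D$ consist of $t_1=1$ and $t_1+t_1=t_1$. The resulting convex problem satisfies Definition 2.1, yet it has no continuous choice of weakly efficient points through the origin. So two-point stability does not yield even a continuous rule.

**Corollary 3.1** *No algorithm halts on every problem of Theorem 3.1 and returns a number $\gamma$ such that, whenever the origin is tilt-stable, some branch has Lipschitz constant $\gamma$.*

*Proof* Otherwise, by parts b) and d), a search over $|t_i|\le\ell\gamma$ would decide $\mathcal D$. $\square$

**Corollary 3.2** *No algorithm translates each problem of Theorem 3.1 into a first-order sentence about $\mathbb R$, with rational coefficients, that is true exactly when the origin is tilt-stable.*

*Proof* Tarski's algorithm would decide that sentence. $\square$

For semialgebraic data, subdifferentials, coderivatives and generalized Hessians have first-order definitions. So does the statement that $\bar x$ is a tilt-stable minimizer for some member of a given semialgebraic family of scalarizations. Corollary 3.2 therefore excludes an exact criterion of the type in [1] for Definition 3.1. It also excludes one based on any effectively given semialgebraic family of nonlinear scalarizations.

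In the rest of this section, we describe cases in which exact tests survive. The proof above used loops in a two-dimensional set of weights. With two objectives, the efficient points are ordered along a line.

**Theorem 3.2** *An algorithm decides whether there is a branch at $\bar x$, given a closed semialgebraic set $X\subseteq\mathbb R^n$, a continuous semialgebraic map $F:X\to\mathbb R^2$ and a rational point $\bar x\in X$.*

*Proof* Let $r(A,x)$ be the difference of the two components of $F_A(x)$. Suppose that $x^k$ and $x$ are strictly efficient for $M_\delta(A^k)$ and $M_\delta(A)$, that $A^k\to A$, and that $r(A^k,x^k)\to r(A,x)$. Every cluster point $x'$ of $(x^k)$ is weakly efficient for $M_\delta(A)$, and $F_A(x')-F_A(x)=(t,t)$ for some $t$. Weak efficiency of $x'$ gives $t\le0$, and strict efficiency of $x$ then gives $x'=x$. By compactness, $x^k\to x$.

Let $E(A)$ be the set of values $r(A,x)$ at strictly efficient solutions $x$ of $M_\delta(A)$, where only $x=\bar x$ is allowed when $A=0$. By the preceding paragraph, a branch exists if and only if, for some $\delta,\epsilon>0$, the map $E$ has a continuous selection on $\{\|A\|<\epsilon\}$.

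Compute a cylindrical decomposition in the variables $(\delta,\epsilon,A,r)$, adapted to the graph of $E$ and to $\{\delta>0,\ \|A\|<\epsilon\}$. Fix $(\delta,\epsilon)$. The cells partition the ball of matrices into connected sets. Over each of them, $E(A)$ has a constant number of components, and consecutive components are separated by the graph of a continuous function that misses $E$. A continuous selection must therefore use a single component over each cell.

For each cell of the $(\delta,\epsilon)$-plane, there are finitely many ways to choose these components. Each choice gives a bounded semialgebraic map $I(A)$ whose values are nonempty intervals. Put
$$l(A)=\limsup_{A'\to A}\ \inf I(A'),\qquad u(A)=\liminf_{A'\to A}\ \sup I(A'),$$
where $A'=A$ is allowed. A continuous selection of $I$ lies between $l$ and $u$. So it is necessary that, for every $A$,
$$l(A)<u(A)\quad\text{or}\quad l(A)=u(A)\in I(A). \tag{11}$$
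By Proposition 2.1, this condition is also sufficient, since $\inf I\le l$ and $u\le\sup I$. The existence of $(\delta,\epsilon)$ in a given cell for which (11) holds is a first-order sentence. Only finitely many such sentences have to be decided. $\square$

For $p=1$, a branch is unique once $\delta$ and $\epsilon$ are fixed, so Tarski's theorem applies directly. Hence three is the least number of objectives for which the existence of a branch is undecidable.

Next we show that, for tilt stability of convex problems, $C^{1,1}$ cannot be replaced by $C^2$. Write $H_i=\nabla^2f_i(\bar x)$ and $H_\lambda=\sum_i\lambda_iH_i$.

**Theorem 3.3** *Let $f_1,\dots,f_p$ be convex and $C^2$ on $\mathbb R^n$, and put $v_i=\nabla f_i(\bar x)$. The following are equivalent.*

*a) The point $\bar x$ is tilt-stable.*

*b) The point $\bar x$ is a stable locally efficient point.*

*c) There is $\lambda\in\Delta$ with $\sum_i\lambda_iv_i=0$ such that $\langle d,H_\lambda d\rangle>0$ whenever $d\ne0$ and $\langle v_i,d\rangle\le0$ for all $i$.*

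*Proof* Clearly a) implies b).

Assume b). By (1), the convex set $\Lambda=\{\lambda\in\Delta:\sum_i\lambda_iv_i=0\}$ is nonempty. Take $\lambda\in\Lambda$ with the largest support $I$, and suppose that $d$ violates c). By convexity, $H_id=0$ for $i\in I$.

Let all rows of $A$ equal $td$, with $t\downarrow0$. By b) and (1), there are $x_t$ and $\mu^t\in\Delta$ with
$$\|x_t-\bar x\|\le\gamma t\|d\|,\qquad\sum_i\mu_i^t\nabla f_i(x_t)=td.$$
All cluster points of $\mu^t$ lie in $\Lambda$, so $\mu_i^t\to0$ for $i\notin I$. Therefore
$$t\|d\|^2=\sum_i\mu^t_i\big(\langle v_i,d\rangle+\langle H_id,x_t-\bar x\rangle\big)+o(t)\le o(t),$$
a contradiction. So c) holds.

Assume c), and let $I$ be the support of $\lambda$. The polyhedral cone
$$\Big\{H_\lambda y+\sum_i\mu_iv_i:\ y\in\mathbb R^n,\ \mu\in\mathbb R^p,\ \mu_i\ge0\text{ for }i\notin I\Big\}$$
has polar $\{0\}$, so it equals $\mathbb R^n$. Consider the equation
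$$\sum_i\nu_i\big(\nabla f_i(x)-A_i\big)=0$$
near $(x,\nu,A)=(\bar x,\lambda,0)$. Its derivative in $(x,\nu)$ is onto. Since $-\sum_{i\notin I}v_i$ lies in the cone, the kernel of this derivative contains a vector $(y,\mu)$ with $\mu_i\ge1$ for all $i\notin I$.

The implicit function theorem gives a $C^1$ solution $(x,\nu)(A,s)$ that equals $(\bar x,\lambda)$ at the origin and has $s$-derivative $(y,\mu)$ there. For some $C$ and all small $A$ and $s\ge0$, we have $\nu_i\ge s/2-C\|A\|$ for $i\notin I$. Taking $s=2C\|A\|$ gives Lipschitz maps $x(A)$ and $\nu(A)\geqq0$. By convexity, $x(A)$ minimizes $\langle\nu(A),F_A\rangle$.

Suppose that $F_A(z)\leqq F_A(x(A))$ for some $z\ne x(A)$, and let $d$ be the unit vector along $z-x(A)$. The weighted sum is constant on the segment between these points. Hence
$$\Big\langle d,\sum_i\nu_i(A)\nabla^2f_i(x(A))\,d\Big\rangle=0,\qquad\langle\nabla f_i(x(A))-A_i,d\rangle\le0\quad\text{for all }i.$$
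If this occurred along a sequence $A\to0$, with zero terms allowed, a limit of the vectors $d$ would violate c). So $x(\cdot)$ is a Lipschitz branch. $\square$

A tilt-stable weighted sum implies stability [7, Proposition 3.11], and the converse fails in general [7, Example 3.2]. Our last result gives a converse for branches of quadratic forms. No convexity is assumed.

**Theorem 3.4** *Let $f_i(x)=\frac12\langle x,H_ix\rangle$ on $\mathbb R^n$, with $H_i$ symmetric, and let $\bar x=0$. The following are equivalent: there is a branch at $0$; the origin is tilt-stable; $H_\lambda$ is positive definite for some $\lambda\in\Delta$.*

*Proof* If $H_\lambda$ is positive definite, then $H_\lambda^{-1}\sum_i\lambda_iA_i$ is a Lipschitz branch. Now suppose that $x(\cdot)$ is a branch with constants $\delta,\epsilon$, and that no $H_\lambda$ is positive definite.

Separate $\operatorname{conv}\{H_i\}$ from the positive definite cone. This gives an $n\times k$ matrix $P$ of rank $k\ge1$ with $\operatorname{tr}(H_iPP^t)\le0$ for all $i$. Let $y_0,\dots,y_k$ be the images under $P$ of the vertices of a regular simplex centered at $0\in\mathbb R^k$. These points are nonzero and affinely independent. Their sum is zero, and $\sum_jy_jy_j^t$ is a positive multiple of $PP^t$. Hence $\sum_jF(y_j)\leqq0$.

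Choose an affine map with $F(y_j)=A^*y_j+m$ for all $j$. Summing over $j$ gives $m\leqq0$, so $F(y_j)\leqq A^*y_j$. Multiplying the $y_j$ and $A^*$ by one small positive factor, we may assume that $\|y_j\|\le\delta$ and $\|A^*\|<\epsilon$.

For $\|a\|=\epsilon/2$ and $s\in[0,1]$, let $A(a,s)$ have rows $sA_i^*+(1-s)a$. If $s>0$, choose $j$ with $\langle a,y_j\rangle\ge0$. Then
$$F_{A(a,s)}(sy_j)=s^2\big(F(y_j)-A^*y_j\big)-s(1-s)\langle a,y_j\rangle(1,\dots,1)\leqq0 .$$
If $s=0$, small positive multiples of $a$ improve on $0$ in every objective. In both cases, $0$ is not strictly efficient, so $x(A(a,s))\ne0$. Thus $a\mapsto x(A(a,0))$ is homotopic in $\mathbb R^n\setminus\{0\}$ to the constant $x(A^*)$.

On the other hand, $F$ is even. Comparing $x=x(A(a,0))$ with $-x$, strict efficiency gives $\langle a,x\rangle>0$. So the same map is homotopic to the inclusion of the sphere in $\mathbb R^n\setminus\{0\}$. This inclusion is not null-homotopic, a contradiction. $\square$

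*Example 3.2* On $\mathbb R^2$, let $f_1=x_1^2-x_2^2$, $f_2=2x_1x_2$ and $f_3=-f_1-f_2$. Then $\max_if_i(x)\ge c\|x\|^2$ for some $c>0$, so the origin is strictly efficient with quadratic growth. Every $H_\lambda$ has trace zero, so there is no branch.

## 4 Conclusions

Scalar tilt stability can be extended to several objectives by comparing two perturbations at a time, or by asking for one Lipschitz rule. The two extensions agree for unconstrained convex $C^2$ problems. For three convex PLQ objectives with Lipschitz gradients and rational data, the first is decidable and the second is not. An effective exact test for the second must therefore be confined to a narrower class of problems.

Theorem 3.2 concerns continuous branches only, and we do not know whether Lipschitz branches are decidable for two objectives. We also leave open the case of nonconvex polynomial objectives, and the least number of variables for which Theorem 3.1 holds.
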